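# The Cost of Solving Column Sufficient Nonlinear Complementarity Problems with a Solution in a Known Box

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonlinear complementarity problems are considered in a fixed dimension $n\ge3$, with a solution in the unit cube and derivatives of orders $1,\dots,p$ bounded by one. Under the column sufficiency hypothesis of Andreani and Martínez, it is proved that $\Theta(\varepsilon^{-(n-2)/p})$ evaluations are necessary and sufficient, in the worst case, to reach residual $\varepsilon$. By contrast, their box-constrained reformulation can be minimized to accuracy $\varepsilon$ with $O(\log^n(1/\varepsilon))$ evaluations. The lower bound holds even for $P$-functions and for randomized algorithms that use all derivatives. For $P_0$-functions the exact exponent is shown to be $(n-1)/p$. Only evaluations are counted.

**Keywords**—Complementarity, Column sufficiency, Reformulation, Lower bounds, Topological degree.

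## 1. MAIN RESULTS

Given $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a zero of
$$R(x)=\min\{x,F(x)\},$$
where the minimum is taken componentwise. We call $x$ an *$\varepsilon$-solution* if $\|R(x)\|\le\varepsilon$, where $\|\cdot\|$ is the maximum norm. For a compact box $X$, the problem BVIP$(F,X)$ asks for $x\in X$ such that $(x_i-z_i)F_i(x)\le0$ for all $z\in X$ and all $i$.

Andreani and Martínez [1] proposed to replace the NCP by a BVIP on a cube that contains a solution, and to minimize the merit function of Facchinei, Fischer and Kanzow [2]. For the cube $[0,1]^n$ this function is
$$f(x,u,v)=\|F(x)-u+v\|_2^2+\sum_{i=1}^n\varphi(u_i,x_i)^2+\sum_{i=1}^n\varphi(v_i,1-x_i)^2,\tag{1}$$
where $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$. They showed that the level sets of $f$ below $1/2$ are bounded. They also showed that stationary points of $f$ solve the NCP, provided that the NCP has a solution in $[0,1)^n$ and, for all $x,y$,
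$$(x_i-y_i)(F_i(x)-F_i(y))\le0\ \text{ for all } i\quad\Longrightarrow\quad (x_i-y_i)(F_i(x)-F_i(y))=0\ \text{ for all } i.\tag{2}$$
(The statement in [1] allows the closed cube; see the counterexamples below.)

We call a mapping that satisfies (2) *column sufficient*. Recall from [3] that $F$ is a *$P_0$-function* if, for all $x\ne y$, some index with $x_i\ne y_i$ satisfies $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *$P$-function* if the inequality can always be made strict. Every $P$-function is column sufficient, and every column sufficient mapping is a $P_0$-function.

The results of [1] give no rate. Here we determine the best rate that any method can have under (2), once the derivatives are bounded. Fix integers $n\ge3$ and $p\ge1$. Let $\mathcal C_p$ be the class of $C^p$ mappings $F:\mathbb R^n\to\mathbb R^n$ such that

- all partial derivatives of orders $1,\dots,p$ have absolute value at most $1$, and
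- the NCP has a solution in $[0,1]^n$.

An algorithm evaluates $F$ at adaptively chosen points of $\mathbb R^n$, and its cost is the number of evaluations. Implied constants depend only on $n$ and $p$. We prove that an $\varepsilon$-solution costs $\Theta(\varepsilon^{-(n-2)/p})$ for the column sufficient members of $\mathcal C_p$, and $\Theta(\varepsilon^{-(n-1)/p})$ for its $P_0$-functions.

The closest earlier results concern Lipschitz equations, which correspond to $p=1$. If one only knows that a zero exists, order $\varepsilon^{-n}$ evaluations are needed [4]. The exponent is $n-1$ for Brouwer fixed points [5,6] and for computing the topological degree [7]. Hollender, Lawrence and Segal-Halevi [8] proved $\Omega(1/\varepsilon)$ bounds for mappings that are monotone in individual variables. For the NCP, Ueda and Yamashita [9] showed that a Levenberg–Marquardt method reaches approximate stationarity in $O(\varepsilon^{-2})$ iterations, and in $O(\log(1/\varepsilon))$ iterations for uniform $P$-functions. None of these results determines the cost under (2).

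We begin with the lower bound. It combines the classical hidden bump argument (see [4]) with a subsystem whose zero cannot be located within the allowed number of evaluations. An impossibility of the latter kind is known for nonexpansive mappings [10].

**THEOREM 1.** *There are $C_1,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Consider a randomized algorithm that makes at most $T$ evaluations, each returning $F$ and all its derivatives at a point. Suppose that it finds an $\varepsilon$-solution with probability at least $1/2$ for every $C^\infty$ $P$-function in $\mathcal C_p$ whose NCP has a solution in $(0,1)^n$. Then*
$$T\ge C_1\,\varepsilon^{-(n-2)/p}.$$

PROOF. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $-1$ on $(-\infty,-1/4]$ and $1$ on $[1/4,\infty)$. Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/3,1/3]$. Let $\gamma\ge1$ bound the absolute values of the first $p$ derivatives of $\beta$. Put
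$$N=\lfloor\gamma^{-1}(2\varepsilon)^{-1/p}\rfloor,\qquad J=2^{T+3}.$$
Divide $[0,1]$ into $J$ equal intervals and $[0,1]^{n-2}$ into $N^{n-2}$ equal cubes. Denote by $I_a$ the open interval with center $a$, and by $Q_b$ the open cube with center $b$.

Write $x=(t,y,s)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. For each pair $(a,b)$ define
$$\begin{aligned}
F_1(x)&=\delta\,[\,t-\tfrac12+\psi(J(t-a))\,],\\
F_{1+j}(x)&=\delta\,[\,y_j-b_j\,\beta(J(t-a))\,],\qquad j=1,\dots,n-2,\\
F_n(x)&=\delta\tanh(s-\tfrac12)-2\varepsilon+2\varepsilon\prod_{j=1}^{n-2}\beta(N(y_j-b_j)).
\end{aligned}\tag{3}$$
The derivatives of orders $1,\dots,p$ of the last term are bounded by $2\varepsilon(\gamma N)^p\le1$. Choose $\delta\in(0,\varepsilon)$, independent of $(a,b)$, so small that all the other derivatives of these orders are bounded by $1$ as well.

Each $F_i$ depends only on $x_1,\dots,x_i$ and is strictly increasing in $x_i$. Taking the first coordinate in which two points differ shows that $F$ is a $P$-function. The function $F_1$ has a zero $\bar t$ with $|J(\bar t-a)|<1/4$. Hence $F$ vanishes at $(\bar t,b,1/2)\in(0,1)^n$, and the algorithm must handle every mapping (3).

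If $y\notin Q_b$, then $R_n(x)\le F_n(x)<-\varepsilon$. So every $\varepsilon$-solution has $y\in Q_b$. If both $y\notin Q_b$ and $t\notin I_a$, then $F$ coincides near $x$ with one of the two mappings
$$F^\pm(x)=\bigl(\delta(t-\tfrac12\pm1),\ \delta y,\ \delta\tanh(s-\tfrac12)-2\varepsilon\bigr),$$
the sign being that of $t-a$.

Fix the random choices of the algorithm, and regard its output as one more query. Answer its queries from $F^+$ or $F^-$ in all possible ways, ending a branch if the algorithm is undefined on it. This gives a binary tree with fewer than $2^{T+1}$ query points, and the tree does not depend on $(a,b)$.

Now draw $a$ and $b$ independently and uniformly. With probability at least $1-2^{T+1}/J=3/4$, no point of the tree has $t\in I_a$. In that case $a$ selects one branch, with at most $T+1$ points. Unless one of these points has $y\in Q_b$, the actual run follows this branch and fails. The probability of success is therefore at most
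$$\frac14+\frac{T+1}{N^{n-2}}.$$
The same bound holds after averaging over the random choices of the algorithm. Thus $T+1\ge N^{n-2}/4$, which proves the theorem. ∎

### Counterexamples

The mappings (3) meet all the requirements of [1]. In particular, $f(0,0,0)<12\varepsilon^2$, so the initial level set is bounded when $\varepsilon\le1/5$. Nevertheless, at $x=(0,\dots,0,1)$, $u=0$, $v=(0,\dots,0,2\varepsilon)$ we have
$$f(x,u,v)\le3\delta^2,\qquad\|R(x)\|>\varepsilon.$$
Since $\delta$ can be arbitrarily small, no estimate $\|R(x)\|\le\omega(f(x,u,v))$ with $\omega(0+)=0$ holds uniformly for these mappings.

We also point out that Theorem 2 of [1] needs a solution strictly below the upper bounds. The mapping $F(x)=(-x_2,\,x_1-1)$ on $\mathbb R^2$ is monotone, and $(1,0)$ solves its NCP. But $f$ vanishes at $x=(1,1)$, $u=0$, $v=(1,0)$, where $F_1(x)<0$. The solutions of (3) are interior, so Theorem 1 does not rely on this boundary effect.

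## 2. AN OPTIMAL METHOD FOR THE NCP

We now show that the bound of Theorem 1 is attained. Let $F\in\mathcal C_p$, let $\bar x\in[0,1]^n$ solve the NCP, and put
$$B=[-1,2]^n,\qquad K=n+1,\qquad S^\delta(x)=R(x)+\delta(x+2e),\qquad e=(1,\dots,1).$$
The mapping $R$ is $n$-Lipschitz, and $\|R\|\le2n$ on $B$. On $B$, every component of $S^\delta-R$ lies in $[\delta,4\delta]$.

Sampling all of $\partial B$ would cost one dimension too many. We sample only its $(n-2)$-dimensional faces and a thin subset of each facet. If these samples reveal no $\varepsilon$-solution, they still define an integer index that can jump only near an $\varepsilon$-solution. We then locate a jump by bisection.

For a mapping $G$ on a compact box $X\subset\mathbb R^k$, let $\Pi$ be the projection onto $X$. The *normal map* [11] of $G$ is
$$G^\sharp(c)=G(\Pi c)+c-\Pi c,\qquad c\in\mathbb R^k.$$
It agrees with $G$ on $X$. The solutions of BVIP$(G,X)$ are exactly the projections of its zeros.

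**LEMMA 1.**

(a) *If $G$ is a $P_0$-function (a $P$-function), then so is $G^\sharp$.*

(b) *If $F$ is a $P_0$-function, then so is $R$, and $S^\delta$ is a $P$-function for $\delta>0$.*

(c) *If $F$ is column sufficient, then every solution of BVIP$(R,B)$ is a zero of $R$.*

PROOF. (a) Let $c\ne c'$. If $\Pi c=\Pi c'$, then $G^\sharp(c)-G^\sharp(c')=c-c'$. Otherwise, the index that works for $G$ at $\Pi c,\Pi c'$ also works for $G^\sharp$ at $c,c'$, because $(\Pi c)_j$ and $c_j-(\Pi c)_j$ are nondecreasing functions of $c_j$.

(b) If $x_i>y_i$ and $F_i(x)\ge F_i(y)$, then $R_i(x)\ge R_i(y)$.

(c) We first check that $R$ is column sufficient. Suppose that $(x_i-y_i)(R_i(x)-R_i(y))\le0$ for all $i$. If $x_i>y_i$, then $R_i(x)\le R_i(y)\le y_i<x_i$, and hence
$$F_i(x)=R_i(x)\le R_i(y)\le F_i(y).$$
The case $x_i<y_i$ is symmetric. By (2), equality holds throughout, so $R_i(x)=R_i(y)$ whenever $x_i\ne y_i$.

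The rest is the argument of [1]. If $x$ solves BVIP$(R,B)$, all the products $(x_i-\bar x_i)R_i(x)$ are nonpositive, and hence zero. If $R_i(x)\ne0$, then $x_i\in\{-1,2\}$, so $x_i\ne\bar x_i$. This is a contradiction. ∎

The next lemma is an auxiliary application of nested bisection, in the manner of [12].

**LEMMA 2.** *Let $X\subset[-1,2]^k$ be a compact box, with $k\le n$. Let $G:X\to\mathbb R^k$ be an $n$-Lipschitz $P_0$-function with $\|G\|\le2n$. For $0<\delta\le1/2$, let $H$ be the normal map of $G(x)+\delta(x+2e)$, and put $\Gamma=n(K/\delta)^n$.*

(a) *For all $c,c'$ we have $\|c-c'\|\le\Gamma\|H(c)-H(c')\|$.*

(b) *If $\|q\|\le1$, then $H(c)=q$ has exactly one solution. For $0<\tau\le1/2$, a point within $\tau$ of it can be found with $O(\log^k(1/(\delta\tau)))$ evaluations of $G$.*

PROOF. The mapping $H$ is $K$-Lipschitz. As in Lemma 1(a), the mapping
$$H(c)-\delta c=G(\Pi c)+2\delta e+(1-\delta)(c-\Pi c)$$
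is a $P_0$-function.

(a) Let $r=\|H(c)-H(c')\|$. Let $d_1\ge\dots\ge d_k$ be the numbers $|c_j-c'_j|$ in decreasing order, and put $d_{k+1}=0$. Suppose that $d_l>0$. Let $c''$ agree with $c'$ in the $l$ coordinates with the largest differences, and with $c$ in the others. The $P_0$ property at $c,c''$ gives one of those $l$ coordinates, say $j$, such that
$$\delta d_l\le|H_j(c)-H_j(c'')|\le r+Kd_{l+1}.$$
Iterating gives $d_1\le\Gamma r$. The same proof applies to any subsystem obtained by freezing some variables and deleting the corresponding components.

(b) Let $M=2n+5$. Then $H_l(c)-q_l$ is negative if $c_l=-M$ and positive if $c_l=M$.

We prove the following by induction on $l$. For fixed $c_{l+1},\dots,c_k$ and $0<\theta\le1/2$, one can find $c_1,\dots,c_l\in[-M,M]$ such that $|H_j(c)-q_j|\le\theta$ for all $j\le l$, using $O(\log^l(1/(\delta\theta)))$ evaluations.

The case $l=0$ is empty. For the inductive step put $\theta'=\theta/(K(K+2)\Gamma)$. Given a trial value $t$ of $c_l$, apply the case $l-1$ with tolerance $\theta'$, and call the resulting vector $c(t)$. Bisection on the sign of $H_l(c(t))-q_l$ gives $t^-<t^+\le t^-+\theta'$ with
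$$H_l(c(t^-))\le q_l\le H_l(c(t^+)).$$
Apply (a) to the first $l-1$ components, with $c_l=t^-$. This gives $\|c(t^+)-c(t^-)\|\le(K+2)\Gamma\theta'$. Hence $|H_l(c(t^+))-q_l|\le\theta$, and the induction is complete.

Now take $l=k$. Letting $\theta\to0$ gives a solution by compactness. By (a) it is unique, and $\theta=\tau/\Gamma$ gives the required approximation. ∎

Put $m=n-1$. A facet $W$ of $B$ fixes one coordinate, which we call *normal*. The other $m$ coordinates are *tangential*, and they identify $W$ with $[-1,2]^m$. For a mapping $G$ with values in $\mathbb R^n$, let $G_W:W\to\mathbb R^m$ consist of its tangential components. If $G$ is a $P_0$-function (a $P$-function), then so is $G_W$. Let $\Sigma$ be the union of the relative boundaries $\partial W$ of all the facets.

**LEMMA 3.** *Let $F$ be a $P_0$-function, $W$ a facet, and $N$ a power of $2$. With $O(N^{n-2})$ evaluations one can select $O(N^{n-2})$ closed cubes of the grid of mesh $3/N$ in $W$ whose union contains every zero of $S^\delta_W$, for all sufficiently small $\delta>0$.*

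The algorithm does not need to know how small $\delta$ must be.

PROOF. For $w\in W$ and tangential $j$, let $\sigma_j(w)=1$ if $R_j(w)\ge0$, and $\sigma_j(w)=-1$ otherwise. Define
$$E(w)=\{z\in W\mid \sigma_j(w)(z_j-w_j)\ge0\text{ for all tangential }j\}.$$
For small $\delta$ we have $\sigma_j(w)S^\delta_j(w)>0$ for all these $j$. A zero $z\in E(w)$ of $S^\delta_W$ would then satisfy $z\neq w$ and $(z_j-w_j)(S_j^\delta(z)-S_j^\delta(w))\le0$ for all $j$. This is impossible for a $P$-function.

Start with the single cube $W$. At each stage, split every retained cube into $2^m$ equal cubes, and evaluate $R$ at the lowest vertex $w(Q)$ of each new cube $Q$. Discard the new cubes that are contained in one of the sets $E(w(Q))$. Stop at mesh $3/N$. Only finitely many vertices are used, so for small $\delta$ no discarded cube contains a zero.

Suppose that $Q$ is retained at mesh $h$, and let $\sigma=\sigma(w(Q))$. Every grid cube of the form $Q+kh\sigma$, with $k\ge1$, lies in $E(w(Q))$. Thus $Q$ is the last retained cube on its diagonal in the direction $\sigma$. There are $2^m$ directions, and at most $m(3/h)^{m-1}$ diagonals in each. Hence at most $m2^m(3/h)^{n-2}$ cubes are retained. Since $n\ge3$, the sum over all stages is $O(N^{n-2})$. ∎

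Let $0<\varepsilon\le1$ and $\eta=\varepsilon/9$. Apply Lemma 3 to every facet, and let $Z$ be the union of $\Sigma$ and the selected cubes. Then $Z$ consists of $O(N^{n-2})$ faces of the grid of mesh $h=3/N$.

For each vertex $w$ of these faces, interpolate $F$ on $w+[-h,h]^n$, using a fixed tensor pattern with $p$ nodes per axis. This operator reproduces polynomials of degree at most $p-1$, and its norm does not depend on $h$. By Taylor's theorem, its error is $O(h^p)$. Combine the interpolants with the multilinear hat functions of the vertices $w$, call the result $\widehat F$, and put $\widehat R(x)=\min\{x,\widehat F(x)\}$. For a suitable $N=O(\eta^{-1/p})$, we obtain a known continuous mapping on $\mathbb R^n$ such that
$$\|\widehat R-R\|\le\eta\quad\text{on }Z.\tag{4}$$
So far we have used $O(\varepsilon^{-(n-2)/p})$ evaluations.

A point of $Z$ with $\|\widehat R\|\le8\eta$ is an $\varepsilon$-solution. We may therefore assume that
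$$\|\widehat R\|>8\eta,\quad\text{and hence}\quad\|R\|>7\eta,\qquad\text{on }Z.\tag{5}$$

We can now define the index. A *marking* is a family $c=(c_W)$ of points of $\mathbb R^m$, one for each facet, such that
$$\|R_W^\sharp(c_W)\|\le6\eta,\qquad\|R(\Pi c_W)\|>6\eta.\tag{6}$$
Here $\Pi c_W$ is regarded as a point of $W\subset\mathbb R^n$. A *model* for $c$ is a continuous mapping $G:\partial B\to\mathbb R^n$ with $\|G-R\|\le\eta$ on $\Sigma$ and at all the points $\Pi c_W$.

For $z\in W$, put $d=z-c_W$ and $\rho(z)=\operatorname{dist}(z,\Sigma)$. Let $D^c(z)\in\mathbb R^n$ have normal component zero and tangential components
$$D^c_j(z)=d_j\Bigl(\rho(z)+\max\{0,\ d_j\widehat R_j(z)+8\eta|d_j|\}\Bigr).\tag{7}$$
Although $D^c$ is defined facet by facet, the product $\rho D^c$ vanishes on $\Sigma$ and is continuous on $\partial B$.

The *degree* of a nonvanishing continuous mapping on $\partial B$ means the Brouwer degree at $0$ of any continuous extension to $B$. It is invariant under nonvanishing homotopies, and it is zero if some extension has no zero. A continuous $P$-function with a zero $x^*$ in the interior of $B$ has degree $1$, by the linear homotopy to $x-x^*$.

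**LEMMA 4.** *Let $F$ be a $P_0$-function, and assume (4) and (5). If $G$ is a model for a marking $c$, then $G+\mu\rho D^c$ has no zero on $\partial B$ for all large $\mu$. Its degree $\iota(c)$ depends neither on this large $\mu$ nor on $G$. Moreover:*

(a) *$\iota$ is constant along continuous paths of markings.*

(b) *Let $0<4\delta\le\eta$, and let $c_W^\delta$ be the zero of $(S_W^\delta)^\sharp$. If $c^\delta=(c_W^\delta)$ is a marking, then $\iota(c^\delta)=1$ if $S^\delta$ has a zero in $B$, and $\iota(c^\delta)=0$ otherwise.*

(c) *$\iota(c)$ is determined by $c$, $\widehat R$, and the values of $R$ at those points $\Pi c_W$ that lie outside $Z$.*

PROOF. We first establish three facts on a facet $W$.

(i) *If $c_W\in W$, the normal component of $G(c_W)$ is nonzero.* Indeed, by (6), the normal component of $R(c_W)$ exceeds $6\eta$ in absolute value.

(ii) *If $z\in W$ and $z\ne c_W$, then $D^c(z)\ne0$.* This is clear when $\rho(z)>0$, so let $z\in\partial W$. Since $R_W^\sharp$ is a $P_0$-function, (6) gives an index $j$ with $d_j\ne0$ and $d_jR_j(z)\ge-6\eta|d_j|$. By (4), $d_j\widehat R_j(z)\ge-7\eta|d_j|$. Hence $D_j^c(z)\ne0$.

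(iii) *If $z\in\partial W$ and $t\ge0$, then $G(z)+tD^c(z)\ne0$.* By (5), there is $k$ with $|\widehat R_k(z)|>8\eta$. Since $\|G(z)-\widehat R(z)\|\le2\eta$, the number $G_k(z)$ has the sign of $\widehat R_k(z)$. If $k$ is normal, or if $d_k\widehat R_k(z)\le0$, then $D^c_k(z)=0$. Otherwise $D^c_k(z)$ also has the sign of $\widehat R_k(z)$.

Now let $(c^\lambda,G^\lambda)$, $0\le\lambda\le1$, be a continuous family of markings and models. We claim that $G^\lambda+\mu\rho D^{c^\lambda}$ has no zero for large $\mu$, uniformly in $\lambda$. Otherwise there are $\mu_k\to\infty$, $\lambda_k\to\lambda$, and points $z_k\to z$ in one facet $W$, such that
$$G^{\lambda_k}(z_k)+\mu_k\rho(z_k)D^{c^{\lambda_k}}(z_k)=0.\tag{8}$$
The normal component of $G^\lambda(z)$ is then zero. By (i), $z\ne c_W^\lambda$. By (ii) and (8), the sequence $\mu_k\rho(z_k)$ is bounded. Therefore $z\in\partial W$, and a subsequence of $\mu_k\rho(z_k)$ converges to some $t\ge0$. Passing to the limit in (8) contradicts (iii), and the claim follows.

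Apply the claim and homotopy invariance to a constant family, and then to the segment between two models. This shows that $\iota(c)$ is well defined. Applying them to a path of markings, with the common model $R$, gives (a).

For (b), note that $S^\delta$ is a model. Let $z\in W$ with $z\ne c^\delta_W$. Since $(S^\delta_W)^\sharp$ is a $P$-function, some tangential $j$ satisfies $d_jS_j^\delta(z)>0$. Also $d_jD_j^{c^\delta}(z)\ge0$, by (7). Together with (i), this shows that $S^\delta+\mu\rho D^{c^\delta}$ has no zero on $\partial B$ for *any* $\mu\ge0$. Thus $\iota(c^\delta)$ is the degree of the $P$-function $S^\delta$, and (b) follows.

For (c), modify $\widehat R$ near each point $\Pi c_W\notin Z$ so that it takes the value of $R$ there, leaving it unchanged on $Z$. The result is a model for $c$, and $D^c$ involves only $c$ and $\widehat R$. ∎

**THEOREM 2.** *There is a deterministic algorithm that, for $0<\varepsilon\le1$ and every column sufficient $F\in\mathcal C_p$, finds an $\varepsilon$-solution using $O(\varepsilon^{-(n-2)/p})$ values of $F$ and no derivatives.*

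PROOF. The algorithm has four steps.

*Step 1: sample the boundary.* Construct $Z$ and $\widehat R$. If $\|\widehat R\|\le8\eta$ somewhere on $Z$, return such a point. From now on (5) holds.

*Step 2: choose a marking of index one.* Call a family $c$ *certified* if $\Pi c_W\in Z$ and $\|\widehat R_W^\sharp(c_W)\|\le2\eta$ for every $W$. By (4) and (5), a certified family is a marking, and $\|R_W^\sharp(c_W)\|\le3\eta$. By Lemma 4(c), the certified families and their indices are determined by the data of Step 1.

We show that one of them has index $1$. Let $\delta>0$ be small. If $c^\delta_W\in W$, then $c_W^\delta\in Z$ by Lemma 3. Otherwise $\Pi c^\delta_W\in\Sigma\subset Z$. Since $\|R_W^\sharp(c_W^\delta)\|\le4\delta\le\eta$, the family $c^\delta$ is certified.

Let $x^\delta$ solve BVIP$(S^\delta,B)$. If $x^\delta$ lies in a facet $W$, it also solves BVIP$(S_W^\delta,W)$, so $x^\delta=\Pi c^\delta_W\in Z$. If this happened along a sequence $\delta\to0$, a limit point would lie in $Z$ and solve BVIP$(R,B)$. By Lemma 1(c) it would be a zero of $R$, contrary to (5). So, for small $\delta$, the point $x^\delta$ is interior and $S^\delta(x^\delta)=0$. Lemma 4(b) gives $\iota(c^\delta)=1$.

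The algorithm chooses any certified family $c^*$ with $\iota(c^*)=1$. This requires no evaluation.

*Step 3: solve a regularized problem.* From now on fix $\delta=\eta/4$ and $\tau=\eta/K$. Using Lemma 2 on $B$, compute $\hat c$ within $\tau$ of the zero of $(S^\delta)^\sharp$. Return $\Pi\hat c$ if $\|R(\Pi\hat c)\|\le8\eta$.

If $S^\delta$ has a zero $x^*\in B$, then $\|\Pi\hat c-x^*\|\le\tau$, and so $\|R(\Pi\hat c)\|\le2\eta$. Thus, if the algorithm continues, $S^\delta$ has no zero in $B$.

*Step 4: locate a jump of the index.* Put $H_W=(S^\delta_W)^\sharp$, and evaluate $q_W=H_W(c_W^*)$. Then $\|q_W\|\le4\eta<1$. For $0\le\lambda\le1$, define $c(\lambda)$ by
$$H_W(c_W(\lambda))=(1-\lambda)q_W\qquad\text{for every }W.$$
By Lemma 2, we have $c(0)=c^*$, $c(1)=c^\delta$, and
$$\|R_W^\sharp(c_W(\lambda))\|\le5\eta,\qquad\|c_W(\lambda)-c_W(\lambda')\|\le4\eta\Gamma|\lambda-\lambda'|.\tag{9}$$

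To *test* $\lambda$, compute for every $W$ a point $\hat c_W$ within $\tau$ of $c_W(\lambda)$, and evaluate $R(\Pi\hat c_W)$. If one of these vectors has norm at most $8\eta$, return the corresponding point. A test costs $O(\log^{n-1}(1/\eta))$ evaluations.

Suppose that the test does not stop the algorithm. Consider the convex set
$$U_\lambda=\{c\mid \|c_W-c_W(\lambda)\|\le\tau\text{ for every }W\}.$$
Every $c\in U_\lambda$ satisfies
$$\|R_W^\sharp(c_W)\|\le5\eta+K\tau=6\eta,\qquad\|R(\Pi c_W)\|>8\eta-2n\tau>6\eta.$$
So $U_\lambda$ consists of markings, and $\iota$ is constant on it by Lemma 4(a). The computed family $(\hat c_W)$ belongs to $U_\lambda$. By Lemma 4(c), the test therefore determines $\iota(c(\lambda))$.

Test $\lambda=0$ and $\lambda=1$. If neither test stops the algorithm, then $\iota(c(0))=1$ by Step 2, while $\iota(c(1))=0$ by Step 3 and Lemma 4(b). Bisect, always keeping tested values $\lambda^-<\lambda^+$ with different indices. If $4\eta\Gamma(\lambda^+-\lambda^-)\le\tau$, then (9) gives $c(\lambda^+)\in U_{\lambda^-}$, and the two indices are equal. This is impossible, so one of the first $O(\log(1/\eta))$ tests stops the algorithm.

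Every point that the algorithm can return is an $\varepsilon$-solution. Steps 3 and 4 use $O(\log^n(1/\eta))$ evaluations, which is absorbed by the bound for Step 1. ∎

REMARKS. Theorems 1 and 2 match up to a constant factor. Hence randomization, derivatives of any order, and strengthening (2) to the $P$-property all leave the order of the cost unchanged. Apart from the $P_0$ property, the proof of Theorem 2 uses (2) only through Lemma 1(c), which is the truncation principle of [1].

Step 2 searches the interpolated data, and no bound on its arithmetic cost is claimed. The mappings (3) are very ill conditioned, since $\delta$ is exponentially small in $T$. Condition (2) allows this, but Theorem 1 says nothing about classes with a fixed uniform $P$ modulus.

## 3. APPLICATION TO $P_0$-FUNCTIONS

An example in [1] shows that truncation can create false solutions when (2) is relaxed to the $P_0$ property. The next theorem measures what this relaxation costs for arbitrary methods.

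**THEOREM 3.** *As $\varepsilon\to0$, the worst-case cost of an $\varepsilon$-solution for the $P_0$-functions in $\mathcal C_p$ is $\Theta(\varepsilon^{-(n-1)/p})$. The lower bound holds for randomized algorithms as in Theorem 1. The upper bound is attained deterministically, using only values of $F$.*

PROOF. Take $N$ and $\beta$ as in Theorem 1, and let $b$ range over the centers of the $N^{n-1}$ equal cubes that divide $[0,1]^{n-1}$. Define
$$F_1=\dots=F_{n-1}=0,\qquad F_n(x)=-2\varepsilon+2\varepsilon\prod_{j<n}\beta(N(x_j-b_j)).$$
This is a $P_0$-function in $\mathcal C_p$ that vanishes at $(b,1/2)$. Unless $(x_1,\dots,x_{n-1})$ lies in the open cube with center $b$, the mapping equals $(0,\dots,0,-2\varepsilon)$ near $x$, and $x$ is not an $\varepsilon$-solution. For uniformly random $b$, the probability of success with $T$ evaluations is therefore at most $(T+1)/N^{n-1}$.

For the upper bound, let $\eta=\varepsilon/9$, and construct $\widehat R$ with error at most $\eta$ on all of $\partial B$. This takes $O(\varepsilon^{-(n-1)/p})$ evaluations. If $\|\widehat R\|\le8\eta$ somewhere on $\partial B$, we are done. Otherwise $\|R\|>7\eta$ on $\partial B$.

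With $\delta=\eta/4$, the $P$-function $R(x)+\delta(x-\bar x)$ has degree $1$. Both it and $S^\delta$ are within $\eta$ of $R$ on $B$, so $S^\delta$ has degree $1$ as well. Hence $S^\delta$ has a zero in $B$, and Step 3 of Theorem 2 returns an $\varepsilon$-solution. ∎

Finally, we verify that the reformulation (1) is much cheaper than the NCP. Let $F\in\mathcal C_p$ be a $P_0$-function, and obtain $G$ by clipping each component of $F$ to $[-1,1]$. Then $G$ is also a $P_0$-function. Let $0<\varepsilon\le1/2$ and $\theta=\varepsilon/\sqrt n$. Apply Lemma 2 on $[0,1]^n$, with $q=0$, $\delta=\theta/8$ and $\tau=\theta/(2K)$.

After $O(\log^n(1/\varepsilon))$ evaluations we have a point $c$ with $\|G^\sharp(c)\|\le\theta$. For $x=\Pi c$ we have $x-G(x)=c-G^\sharp(c)$, and so
$$\|x-\Pi(x-G(x))\|\le\theta.$$
Put $u=\max\{F(x),0\}$ and $v=\max\{-F(x),0\}$. The $i$th component of $x-\Pi(x-G(x))$ has absolute value $\min\{u_i,x_i\}+\min\{v_i,1-x_i\}$. Since $|\varphi(a,b)|\le\min\{a,b\}$ for $a,b\ge0$, it follows that $f(x,u,v)\le n\theta^2=\varepsilon^2$.

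## CONCLUSIONS

For a column sufficient mapping with a solution below the artificial bounds, the NCP and its truncation have the same solutions. Their costs of approximation are nevertheless far apart. In the class $\mathcal C_p$ and in a fixed dimension $n\ge3$, the merit function of the truncated problem can be reduced to $\varepsilon^2$ with polylogarithmically many evaluations, whereas an $\varepsilon$-solution of the NCP requires $\Theta(\varepsilon^{-(n-2)/p})$. No other merit function, box or minimization method can close this gap. Compared with the $P_0$ property, the hypothesis of Andreani and Martínez saves exactly one dimension of exhaustive search.
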